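# Distribution-free Polynomial-time Learning of Decision Trees whose Leaves Drift Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream learners usually treat concept drift as damage to be detected and repaired. We show that drift can also remove the main computational obstacle to learning decision trees. For stationary data with an arbitrary attribute distribution, no polynomial-time learner is known. We give two for streams in which the distribution and the tree are arbitrary but fixed during learning, while the class probabilities at the leaves move separately.

In the first, an adversary chooses the drift. The vector of leaf probabilities must have polynomially bounded total variation, and the least eigenvalue of its second-moment matrix must be at least inverse polynomial. The output is a tree no larger than the target.

The second makes one pass and stores no examples. It assumes that the leaves drift independently at random, at a roughly steady rate, with polynomially many examples per change. For $n$ attributes, $s$ leaves, depth $s^{o(1)}$ and constant accuracy, it needs only $s^{o(1)}\log n$ changes, which may be of size $1/\mathrm{poly}(s)$.

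We also exhibit streams that the first method learns, but on which relearning by statistical queries from any single window has superpolynomial cost.

## 1 Introduction

A learner on a data stream must work in limited time and memory, and must cope with a concept that changes. These two difficulties are normally assumed to add up. One starts from a learner for stationary data, equips it with a way of forgetting, and hopes to lose little.

Bifet and Gavaldà [4] turned this into a methodology: replace the counters of a learner by estimators that adapt to change. Applying it to the Hoeffding Tree, or VFDT [11], they obtained two learners. Their guarantees say that, after a change and a stable period, the learner behaves like VFDT started afresh.

A guarantee of this kind is only as strong as the stationary learner, and for decision trees this is a serious limit. Consider trees with $s$ leaves on $n$ attributes, under an arbitrary distribution. The best known running time, even without noise, is the $n^{O(\log s)}$ of Ehrenfeucht and Haussler [12]. Learners that see the data only through counters provably need $n^{\Omega(\log s)}$ [5]. Finding an accurate tree with $s$ leaves is NP-hard, even with membership queries [22]. So one cannot expect better forgetting alone to give a tree learner that is both efficient and provably accurate.

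In this paper we use the changes as data. Examples in the same leaf change their class probability together, and examples in different leaves do not. If this happens for all leaves, the history of the counters reveals the tree in polynomial time, whatever the attribute distribution. We prove this in two settings. In both, the tree and the attribute distribution stay fixed while we learn.

In Section 3 the drift may be adversarial, correlated across leaves, abrupt or gradual. We require that the vector of leaf probabilities has polynomially bounded variation and does not stay close to a proper subspace. From a long enough window we recover a tree with at most $s$ leaves. This rests on a more general theorem: a polynomial-size set of features can be learned that represents every conjunction which is a bounded linear combination of past concepts. The combination need not be known. We also show that the comparison across time is essential for statistical query learners.

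In Section 4 the leaves drift independently at random, at a steady rate, with polynomially many examples per change. A greedy one-pass learner with a new split criterion then suffices. For shallow trees and constant accuracy it needs far fewer changes than there are leaves.

To our knowledge, these are the first polynomial-time guarantees of near-Bayes error for drifting decision trees that restrict neither the shape of the tree nor the attribute distribution. They do not solve the stationary problem. The polynomials are large, and we report no experiments.

## 2 A Methodology for Learning from Drift

We separate two tasks:

- finding which examples belong together, by comparing counters at different times;
- finding the current label of each group, by counting recent examples.

Only the first is computationally hard, and it need not be repeated when the labels change.

**2.1 Streams, Rules and Partitions.** Examples are pairs $(x,y)\in\{0,1\}^n\times\{0,1\}$. A *literal* is $x_i$ or $1-x_i$, and a *rule* is a conjunction of literals on distinct attributes. We identify rules, and in particular leaves, with sets and with their indicator functions.

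The drift, random or not, is generated without seeing the examples. Given the drift, the examples are independent. A stream *follows $(D,T)$* during a period if, at each time $t$ of the period, $x_t\sim D$ and

$$\Pr[y_t=1\mid x_t]=\theta_{t,\ell},\qquad \ell \text{ the leaf of } T \text{ containing } x_t .$$

The distribution $D$, the tree $T$ and the vectors $\theta_t$ are all unknown.

The *impurity* of a partition of $\{0,1\}^n$ into cells $g$ is

$$\sum_g\Big(D(g)-\max_\ell D(g\cap\ell)\Big).$$

It does not depend on $\theta_t$. Small impurity solves the prediction problem for every present or future assignment of probabilities to the leaves.

**PROPOSITION 2.1.** *Let a partition have $N$ cells and impurity at most $\varepsilon$. Label each cell by majority vote on $w$ new examples that follow $(D,T)$ with $\|\theta_t-\theta\|_\infty\le\Delta$. With probability $1-\delta$, the error under $\theta$ exceeds the Bayes error by at most*

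$$\varepsilon+2\Delta+\sqrt{2(N+\ln(2/\delta))/w}.$$

*Proof.* Giving each cell the Bayes label of its main leaf costs at most $\varepsilon$. The error of any classifier differs by at most $\Delta$ between $\theta$ and $\theta_t$. Majority vote minimizes the empirical error over the $2^N$ labellings, so Hoeffding's inequality and a union bound finish the proof. ∎

## 3 Decision Trees from a Window of Changing Concepts

Cut a window into $K$ consecutive blocks of equal length. In this section $\mathbb E$ refers to an example $(x,y)$ generated at a uniformly random time of the window, and $J$ is its block. We attach to it the vector label

$$Y=y\,e_J\ \in\ \mathcal S=\{z\in\mathbb R^K: z\ge0,\ \textstyle\sum_k z_k\le1\},$$

where $e_J$ is a unit vector. Put $F(x)=\mathbb E[Y\mid x]$. If the attribute distribution is fixed, then $KF_k(x)$ is the average class probability of $x$ in block $k$.

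**3.1 The Algorithm.** Figure 1 first fits a function $H:\{0,1\}^n\to\mathcal S$ to $Y$. A *probe* is a product $\psi=u\cdot l$, where $u\in\{1,H_1,\dots,H_K\}$ and $l$ is a literal or the constant 1. The algorithm monitors the counters

$$C(k,\psi)=\mathbb E[(Y_k-H_k)\psi].$$

Examples are drawn from uniformly random positions of the window, and Proj is Euclidean projection onto $\mathcal S$.

```
FIT(Window, K, τ)
1  H ← 0
2  loop
3     estimate every C(k,ψ) within τ/4 from new draws
4     if all estimates have |Ĉ| ≤ 3τ/4 then return H
5     take one that does not, and set H ← Proj(H + Ĉ·ψ·e_k)

WINDOW TREE(Window, K, τ, N, R)
1  H ← FIT(Window, K, τ)
2  draw N new points; link x and x' if ‖H(x) − H(x')‖ < R/2
3  start from a single leaf
4  while some attribute divides the points of a leaf
         without separating a linked pair
5     do split that leaf on that attribute
```
*Figure 1: Learning from a window.*

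**3.2 Performance Guarantee.**

**THEOREM 3.1.** *Let a window of length $w$ follow $(D,T)$, where $D$ is arbitrary and $T$ has at most $s$ leaves. Suppose that, for some $\lambda>0$ and $V\ge1$,*

$$\frac1w\sum_t\theta_t\theta_t^{\top}\succeq\lambda I,\qquad \sum_t\|\theta_{t+1}-\theta_t\|_\infty\le V .$$

*There is a polynomial $P$ in $n,s,V,1/\lambda,1/\varepsilon,1/\delta$ such that the following holds if $w\ge P$. WINDOW TREE, with parameters computed from these quantities, runs in time $P$. With probability $1-\delta$ it returns a tree with at most $s$ leaves and impurity at most $\varepsilon$.*

The eigenvalue condition requires no randomness. For instance, let the window consist of $L$ equal stable periods, and let every leaf change alone, by at least $\sigma$, at one of the boundaries. Then

$$\sum_j\langle\theta^j,u\rangle^2\ \ge\ \tfrac14\sum_j\langle\theta^{j+1}-\theta^j,u\rangle^2\ \ge\ \tfrac14\sigma^2\|u\|^2,$$

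where $\theta^j$ is the vector of period $j$. So $\lambda=\sigma^2/(4L)$ works, whatever happens at the other boundaries.

The theorem rests on a statement about arbitrary streams. Call a rule $c$ *$(B,\gamma)$-exposed*, with witness $\alpha\in[-B,B]^K$, if

$$\mathbb E\,|c(x)-\langle\alpha,F(x)\rangle|\le\gamma .$$

**THEOREM 3.2.** *Let $B\ge1$, $0<\varepsilon\le1$ and $\tau=\varepsilon^2/(18nB^2K^2)$. Take any window of independent examples, of length at least a suitable polynomial in $n,K,B,1/\varepsilon,1/\delta$. With probability $1-\delta$, FIT stops in polynomial time with all $|C(k,\psi)|\le\tau$. In that case every $(B,\varepsilon^2/(18nB))$-exposed rule $c$, with witness $\alpha$, satisfies*

$$\mathbb E\,(c-\langle\alpha,H\rangle)^2\le\varepsilon .$$

No tree is assumed here. A rule whose weight fluctuates is exposed regardless of the rest of the concept, even if the attribute distribution moves.

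**COROLLARY 3.1.** *Let block $k$ have attribute distribution $D_k$ and class probability $f_k+\sigma r_kc$. Here $c$ is a rule, $0<\sigma\le1$, and the functions $f_k$ are arbitrary with values in $[0,1]$. The $r_k$ are independent fair signs, independent of all the $f_j$ and $D_j$. Suppose that the total variation distances between consecutive $D_k$ sum to at most $V$, and that*

$$K\ge324\,n^2(1+V)/(\sigma^4\varepsilon^4\delta).$$

*Then, with probability $1-\delta$ over the signs, $c$ is exposed as Theorem 3.2 requires, with $B=1/\sigma$.*

The $f_k$ may contain the fluctuations of other rules. So the corollary applies to each leaf of an additive tree ensemble, or to each of a set of overlapping rules, provided their signs are independent.

The key to Theorem 3.2 is that a few quadratic conditions determine a rule.

**LEMMA 3.1.** *Let $c$ be a rule and $h$ a real function. Suppose that $|\mathbb E(c-h)|\le\zeta$, and that $|\mathbb E(c-h)hl|\le\zeta$ whenever $l$ is a literal or 1. Then $\mathbb E(c-h)^2\le2\zeta+\sqrt{n\zeta}$.*

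*Proof.* If $l$ is the negation of a literal of $c$, then $cl=0$, so $\mathbb E\,h^2l\le\zeta$. There are at most $n$ such $l$, and their sum is at least $1-c$. Hence $\mathbb E\,h^2(1-c)\le n\zeta$. Since $c^2=c$,

$$(c-h)^2=(c-h)+h(1-c)-(c-h)h .$$

Take expectations, and bound the middle term by Cauchy–Schwarz. ∎

*Proof of Theorem 3.2.* Suppose first that all estimates are within $\tau/4$. Since $Y\in\mathcal S$, projection cannot increase the distance to $Y$. Since $0\le\psi\le1$, an update therefore decreases $\mathbb E\|Y-H\|^2$ by at least

$$2\hat CC-\hat C^2=C^2-(C-\hat C)^2\ge\tau^2/4-\tau^2/16\ge\tau^2/6 .$$

The initial value is at most 1, so there are at most $6/\tau^2$ updates. At the end all $|C(k,\psi)|\le\tau$.

There are $K(K+1)(2n+1)$ counters. By Hoeffding's inequality, $O(\tau^{-2}\log(nK/(\tau\delta)))$ independent examples per iteration make all estimates accurate with probability $1-\delta/2$. Let $N_0$ be the total number of draws. In a window of length $w\ge2N_0^2/\delta$, some position is drawn twice with probability at most $\delta/2$. Outside that event, the draws can be coupled to equal independent examples.

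Now let $c$ be exposed, and put $h=\langle\alpha,H\rangle$, so that $|h|\le B$. Expanding in the coordinates of $\alpha$ gives

$$|\mathbb E(\langle\alpha,Y\rangle-h)|\le BK\tau,\qquad |\mathbb E(\langle\alpha,Y\rangle-h)hl|\le B^2K^2\tau .$$

Conditioning on $x$ replaces $Y$ by $F$. Replacing $\langle\alpha,F\rangle$ by $c$ then costs at most $\varepsilon^2/(18n)$. So Lemma 3.1 applies with $\zeta=\varepsilon^2/(9n)$, and $2\zeta+\sqrt{n\zeta}\le\varepsilon$. ∎

Observe that the algorithm never searches for $\alpha$. The conditions of the lemma have degree at most two in $\alpha$, so $O(nK^2)$ counters enforce them for all $\alpha$ at once.

*Proof of Theorem 3.1.* We show that the leaves are exposed, that $H$ is close to $F$, and that the links determine the tree.

*The leaves are exposed.* Take $K=\lceil4sV/\lambda\rceil$, and discard fewer than $K$ examples so that the blocks are equal. For $w\ge4sK/\lambda$, the second-moment matrix remains at least $\frac34\lambda I$.

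Let $\theta^{(k)}$ be the average of $\theta_t$ in block $k$, and let $V_k$ be the variation inside that block. Put $G=\frac1K\sum_k\theta^{(k)}\theta^{(k)\top}$. The second-moment matrix is $G$ plus the within-block covariance. The latter has trace at most $\frac sK\sum_k\min(1,V_k)^2\le\lambda/4$. Hence $G\succeq\frac\lambda2I$.

For a leaf $\ell$, put $\alpha^\ell_k=(G^{-1}\theta^{(k)})_\ell$. For $x$ in leaf $\ell'$ we have $F_k(x)=\theta^{(k)}_{\ell'}/K$, so

$$\langle\alpha^\ell,F(x)\rangle=(G^{-1}G)_{\ell\ell'} .$$

Also $\|\alpha^\ell\|^2=K(G^{-1})_{\ell\ell}\le2K/\lambda$. Thus every leaf is $(B,0)$-exposed, with $B=\sqrt{2K/\lambda}$.

*$H$ is close to $F$.* Apply Theorem 3.2 with confidence $\delta/4$ and an accuracy $\varepsilon_0$ chosen below. Define

$$F'_k=\frac1K\sum_\ell\theta^{(k)}_\ell\langle\alpha^\ell,H\rangle .$$

Then $F'_k$ is within $s\sqrt{\varepsilon_0}/K$ of $F_k$ in $L^2(D)$. Moreover, $F'_k-H_k$ is a combination of the probes $H_j$ whose coefficients have absolute sum at most $sB+1$. Therefore

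$$\mathbb E(F_k-H_k)^2=\mathbb E(F_k-H_k)(F_k-F'_k)+\mathbb E(F_k-H_k)(F'_k-H_k)\le\frac{s\sqrt{\varepsilon_0}}K+(sB+1)\tau .$$

Summing over $k$ gives $\mathbb E\|F-H\|^2\le2s\sqrt{\varepsilon_0}$.

*The links are correct.* Put $R=\sqrt{\lambda/K}$. The function $F$ is constant on each leaf. Its values on distinct leaves $\ell,\ell'$ have squared distance $\frac1K(e_\ell-e_{\ell'})^\top G(e_\ell-e_{\ell'})\ge R^2$.

Take $N=\lceil(2s\ln(n+s)+\ln(4/\delta))/\varepsilon\rceil$. For polynomially large $w$, the new points can be treated as independent of each other and of $H$, at a cost $\delta/4$ as before. Choose $\varepsilon_0$ so that $32Ns\sqrt{\varepsilon_0}/R^2=\delta/4$. By Markov's inequality, with probability $1-\delta/4$ all the points have $\|F-H\|<R/4$. Two points are then linked exactly when they lie in the same leaf of $T$.

*The tree is small and accurate.* Suppose a node holds points from several leaves of $T$. The attribute tested at their lowest common ancestor divides these points and separates no linked pair. So the loop ends with one output leaf for each leaf of $T$ that was sampled, and there are at most $s$.

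Label each output leaf by the corresponding leaf of $T$. There are at most $(n+s)^{2s}$ labelled trees of this size. By the choice of $N$, with probability $1-\delta/4$ each one that names the right leaf at all $N$ points is wrong on mass at most $\varepsilon$. This bounds the impurity. ∎

**3.3 Comparison with Relearning from a Window.** The usual benchmark for a drift method is a stationary learner run on the best window. We show that this benchmark can be computationally much weaker than Theorem 3.1.

A *single-window learner* is given an interval of the stream. It may ask, adaptively, for the expectations of functions $q(x,y)\in[0,1]$ under the average distribution of that interval. Answers may be off by $\tau$. It has no other information on the data.

**THEOREM 3.3.** *Let $s=2^d$ and $n\ge d^2$. There is a family of periodic streams, with uniform $D$ and arbitrarily long period, in which each period satisfies the conditions of Theorem 3.1 with $\lambda=1/600$ and $V=s$, and for which the following holds. Fix any interval and any time $t$. Suppose a single-window learner with $L$ queries has, on every stream of the family, excess error below $1/16$ at time $t$ with probability at least $1/2$. Then $L/\tau^2+4\ge n^{d/8}/2$.*

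*Proof.* Write attributes and predictions as $\pm1$. A stream is specified by $d$ distinct hidden attributes $z_1,\dots,z_d$. Let $\chi_S=\prod_{j\in S}z_j$ and $\chi=\chi_{[d]}$. For each proper subset $S$ of $[d]$, a period contains two consecutive stretches with class probabilities

$$\tfrac12+\tfrac14\chi+\tfrac18\chi_S\qquad\text{and}\qquad\tfrac12+\tfrac14\chi-\tfrac18\chi_S .$$

All stretches have the same length. The stream follows the complete tree on the hidden attributes, and its variation over a period is at most $s$.

Let $u_S$ be the coordinates of a vector $u\in\mathbb R^s$ in the orthonormal basis $\chi_S/\sqrt s$. Put $A=u_\emptyset/2+u_{[d]}/4$ and $\Sigma=\sum_{S\ne[d]}u_S^2$. The second-moment form at $u$ is at least $A^2+\Sigma/64$, while $\|u\|^2\le32A^2+9\Sigma$. This gives $\lambda\ge1/576$.

Complete pairs of stretches cancel. So the average class probability over the interval is $\frac12+\frac14\chi+a\chi_S+a'\chi_{S'}$, for two sets $S,S'$ and $|a|,|a'|\le1/8$. These sets cut $[d]$ into at most four parts. Let $Z$ be the largest, of size $j\ge d/4$.

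Fix the hidden attributes outside $Z$, and choose those in $Z$ at random. There are $\binom{n-d+j}{j}\ge(n/d)^j\ge n^{d/8}$ possible parities $\chi_Z$, and they are orthonormal. The average class probability has the form $f_0+\varphi\chi_Z$, where $f_0$ and $\varphi$ do not depend on the choice and $|\varphi|\le1$.

Fix the learner's coins, and answer each query as if the class probability were $f_0$. The answer is off by $\mathbb E[(q(x,1)-q(x,0))\varphi\chi_Z]$. By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $1/\tau^2$ choices. Likewise, the resulting classifier has correlation above $1/2$ with $\chi$ for at most four choices.

For every remaining choice, the answers were legal and the classifier differs from the Bayes label $\chi$ on at least a quarter of the inputs. Each such input costs at least $1/4$, so the excess error is at least $1/16$. Averaging over the coins proves the claim. ∎

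The bound concerns relearning from one window. It does not apply to learners that carry a model from one window to the next.

## 4 Drift Trees

The eigenvalue condition forces the stream to visit as many concepts as there are leaves, and WINDOW TREE stores examples. For random drift we can avoid both costs.

Cut the stream into blocks of length $b$, grouped into disjoint consecutive pairs. Let $\xi_{i,\ell}$ be the average of $\theta_{t,\ell}$ over the second block of pair $i$, minus its average over the first.

The leaves *drift independently with parameters $(b,\sigma,\kappa)$* if there are constants $\sigma_\ell\in[\sigma,1]$ and $v_i\ge1$ with the following property. Given the past of pair $i$, the variables $\xi_{i,\ell}$ are independent and centered, with

$$\operatorname{Var}\xi_{i,\ell}=v_i\sigma_\ell^2,\qquad \mathbb E\,e^{u\xi_{i,\ell}}\le e^{\kappa\sigma_\ell^2u^2/2}\quad\text{for all real }u .$$

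The learner knows neither the $\sigma_\ell$ nor the $v_i$. Two examples are:

- *Fluctuation.* In each block, leaf $\ell$ has probability $\bar\theta_\ell\pm\sigma_\ell$, with new independent fair signs and arbitrary base values. Here $\kappa=2$. This includes noise-free labels redrawn at random.
- *Random walk.* Let $\theta_{t,\ell}=\theta_{t-1,\ell}\pm u_t\sigma_\ell$, with independent fair signs. The schedule $u_t$ is fixed and unknown, with $4\le\sum u_t^2\le\kappa/2$ over every $b$ consecutive steps. The steps of pair $i$ enter $\xi_{i,\ell}$ with weights in $[0,1]$, and $b$ consecutive ones have weight at least $1/2$. So the definition holds. This covers gradual drift and abrupt changes at unknown times. If the walk can leave $[0,1]$, we clip the probabilities and add the probability of leaving to $\delta$ below.

**4.1 The Algorithm.** For a set $g$, define its *mass* and its *drift energy* by

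$$\mu(g)=D(g),\qquad Q(g)=\sum_\ell\sigma_\ell^2\,D(g\cap\ell)^2 .$$

For disjoint $g$ and $g'$ we have

$$\sigma^2\mu(g)^2/s\le Q(g)\le\mu(g)^2,\qquad Q(g\cup g')\ge Q(g)+Q(g').\tag{1}$$

A split preserves the total energy exactly when it cuts no leaf.

The energy can be measured with one counter. Let $\hat Z_i(g)$ be the number of positive examples falling in $g$ in the second block of pair $i$, minus the number in the first, divided by $b$. Let $\hat Q(g)$ be the average of $\hat Z_i(g)^2$ over $k$ pairs. Let $\hat\mu(g)$ be the frequency of $g$ in those pairs.

Let $s$ and $d$ bound the number of leaves and the depth of $T$, with $2\le d\le s$. Let $\varepsilon,\delta,\sigma\le1/2$. We set

$$M=\frac{4s}{\sigma\varepsilon},\qquad m=M^{-6},\qquad \beta=\frac1{\ln(1/m)},$$

$$\omega=\min\Big\{\frac14,\sqrt{\frac{\ln3d}{\ln M}}\Big\},\qquad a=1-\omega,\qquad \eta=\min\Big\{(3d)^{-1/\omega},\frac{\beta\varepsilon}{4d}\Big\}.$$

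Write $\mu^+=\max(\mu,m)$ and $\Phi(g)=Q(g)^a\mu^+(g)^{-\beta}$. Then $Q^a\le\Phi\le eQ^a$. If an attribute splits $g$ into branches $g_0$ and $g_1$, its *drift gain* is

$$\Gamma=\frac{\Phi(g_0)+\Phi(g_1)}{\Phi(g)}-1=\nu_0q_0^a+\nu_1q_1^a-1 .$$

Here $q_j=Q(g_j)/Q(g)$ and $\nu_j=(\mu^+(g)/\mu^+(g_j))^\beta\in[1,e]$. The estimate $\hat\Gamma$ is computed in the same way from $\hat Q$ and $\hat\mu$.

```
DRIFT TREE(Stream)
1  List ← empty;  U ← the whole space
2  loop                                          ▷ a phase
3     open the single cell U
4     while some cell is open                    ▷ a round
5        read k new pairs of blocks, computing Q̂ and μ̂
            for every open cell and all its branches
6        if this is the phase's first round and μ̂(U) ≤ 3ε/4
            then return List and U
7        for each open cell g
8           if μ̂(g) < 3m then drop g
9           else if some attribute has Γ̂ ≥ η/2
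               then replace g by its two branches
10          else close g and append it to List
11    remove the cells of List from U
```
*Figure 2: The Drift Tree algorithm.*

Each phase grows a greedy tree on the part $U$ that is still uncovered. A closed cell is the intersection of $U$ with a rule, so the output is an ordered list of rules.

**4.2 Performance Guarantee.**

**THEOREM 4.1.** *Let the stream follow $(D,T)$, where $D$ is arbitrary and $T$ has at most $s$ leaves and depth at most $d$. Let the leaves drift independently with parameters $(b,\sigma,\kappa)$, where $b\ge M^{C}\log(n\kappa/\delta)$ and $C$ is an absolute constant. For a suitable $k$, with probability $1-\delta$, DRIFT TREE stops after*

$$\exp\!\big(O(\sqrt{\log M\,\log d}\,)\big)\cdot\kappa^2\varepsilon^{-6}\log(n/\delta)$$

*pairs of blocks. It returns a partition with at most $M^6$ cells and impurity at most $2\varepsilon$.*

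The bound is polynomial for every depth. It is $s^{o(1)}\log n$ when $d=s^{o(1)}$, $\sigma\ge s^{-O(1)}$, and $\varepsilon,\delta,\kappa$ are constants.

Information gain can vanish on a very impure node, as it does for a parity. The main lemma says that drift gain cannot.

**LEMMA 4.1.** *If $\mu(g)\ge2m$ and no leaf holds a fraction $1-\varepsilon$ of the mass of $g$, then some attribute has $\Gamma\ge\eta$.*

*Proof.* The *share* of a subtree of $T$ is the fraction of $Q(g)$ contributed by its leaves. Walk down from the root, always entering a child of largest share, until reaching a leaf $\ell$. Let $w_j\le1/2$ be the share of the subtree abandoned at step $j$, and let $W_j=w_1+\dots+w_j$.

Split $g$ on the attribute of step $j$, and let $g_1$ be the branch that agrees with the walk. This attribute cuts no leaf below that step. Hence

$$q_0\ge w_j,\qquad q_1\ge1-W_j .$$

*Case 1: some $W_i$ exceeds $\eta$.* Take the first such $i$, and the $j\le i$ with the largest $w=w_j$. Then $w\ge\eta/d$ and $W_j\le\eta+w$. Since $q_1^a\ge q_1$,

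$$\Gamma\ge w^a-w-\eta .$$

The function $w^a-w$ is concave, so it suffices to bound it at the ends of $[\eta/d,1/2]$. At the left end it is at least $(\eta/d)(\eta^{-\omega}-1)\ge2\eta$. At the right end it equals $(2^\omega-1)/2\ge\omega/3$. This is also at least $2\eta$, because $\eta\le6^{-1/\omega}\le\omega/6$. So $\Gamma\ge\eta$.

*Case 2: all $W_i\le\eta$.* Every attribute on the walk then has $q_1\ge1-\eta$. Their branches $g_0$ cover $g\setminus\ell$, so one of them has $\mu(g_0)\ge(\varepsilon/d)\mu(g)$. As $m\le\mu(g)/2$, this attribute has

$$\nu_1\ge(1-\varepsilon/d)^{-\beta}\ge1+\beta\varepsilon/d\ge1+4\eta .$$

Thus $\Gamma\ge(1+4\eta)(1-\eta)-1\ge\eta$. ∎

Call a round *accurate* if all its mass estimates are within $m$, and all its gain estimates at cells of mass at least $2m$ are within $\eta/4$.

**LEMMA 4.2.** *Suppose all rounds of a phase are accurate and the phase does not return. Then it has $O(\eta^{-2}\log M)$ rounds, each with at most $1/m$ open cells. It starts with $Q(U)\ge M^{-2}$, and it multiplies $Q(U)$ by at most $1-m^{2\omega}/30$.*

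*Proof.* Cells that are split or closed have mass at least $2m$, and dropped cells have mass at most $4m$. The open cells are disjoint, so at most $1/(2m)$ are split in a round. This bounds their number.

*Number of rounds.* Every split has $\Gamma\ge\eta/4$. Consider either branch, say $g_1$.

- If $\nu_1\ge1+\eta/8$, then $\mu^+(g_1)\le\mu^+(g)/(1+\eta/8)$, because $\beta\le1$.
- Otherwise $\nu_0q_0^a\ge\eta/8$. Then $q_0\ge(\eta/(8e))^2\ge\eta^2/500$, and $q_1\le1-q_0$ by (1).

In both cases the product $Q\mu^+$ is multiplied by at most $1-\eta^2/500$. It starts at most 1, and it is at least $\sigma^2m^3/s$ at any cell that is split. So there are $O(\eta^{-2}\log M)$ rounds.

*Progress.* The test in line 6 failed, so $\mu(U)\ge\varepsilon/2$, and (1) gives $Q(U)\ge M^{-2}$. Splits increase the sum of $\Phi$. So the dropped and closed cells together have $\sum\Phi\ge Q(U)^a$. Since $2a-1\ge1/2$, the dropped cells contribute at most

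$$e\sum\mu(g)^{2a}\le e\sqrt{4m}\le M^{-2}/2\le Q(U)^a/2 .$$

Therefore the closed cells have $\sum Q(g)^a\ge Q(U)^a/(2e)$. There are at most $1/m$ of them, so Hölder's inequality gives $\sum Q(g)^a\le m^{-\omega}(\sum Q(g))^a$. Hence

$$\sum_{g\text{ closed}}Q(g)\ \ge\ \Big(\frac{m^\omega}{2e}\Big)^{1/a}Q(U)\ \ge\ \frac{m^{2\omega}}{30}\,Q(U).$$

By (1), removing these cells lowers $Q(U)$ by at least this amount. ∎

*Proof of Theorem 4.1.* Suppose first that all rounds are accurate. By Lemma 4.2, the algorithm returns after $O(M^{12\omega}\log M)$ phases, hence after at most

$$N_1=O(M^{12\omega}\eta^{-2}\log^2M)$$

rounds. At a closed cell every attribute has $\Gamma<\eta$. By Lemma 4.1, one leaf holds a fraction $1-\varepsilon$ of its mass. The final $U$ has mass at most $\varepsilon$, so the impurity is at most $2\varepsilon$. The closed cells of all phases are disjoint, so there are at most $1/(2m)$ of them.

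It remains to make each round accurate with probability $1-\delta/N_1$, when the earlier rounds were. Its open cells are determined by the past. Put $\rho=\eta/200$, and let $\bar v\ge1$ be the average of the $v_i$ over the round. Let $g'$ be an open cell $g$ or one of its branches. There are at most $(2n+1)/m$ such sets.

*The drift concentrates.* Put $Z_i(g')=\sum_\ell D(g'\cap\ell)\,\xi_{i,\ell}$. Given the past of pair $i$, this variable is centered, has variance $v_iQ(g')$, and is subgaussian with variance proxy $\kappa Q(g')$. Bernstein's inequality for squares of subgaussian variables [26, Sections 2.7–2.8] gives, for an absolute constant $c_0>0$,

$$\Pr\Big[\Big|\frac1k\sum_iZ_i(g')^2-\bar vQ(g')\Big|>\frac{\rho^2}2Q(g')\Big]\le2e^{-c_0k\rho^4/\kappa^2}.$$

Its proof multiplies bounds on moment generating functions, so conditional bounds suffice. We take $k=\Theta(\kappa^2\rho^{-4}\log(nN_1/(m\delta)))$.

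*The counters concentrate.* Given the drift, $\hat Z_i(g')$ has mean $Z_i(g')$. We have $1/\eta,N_1\le M^{O(1)}$. So for $C$ large enough, Hoeffding's inequality gives, with the required probability and for all $i$ and $g'$,

$$|\hat Z_i(g')-Z_i(g')|\le\rho^2\sigma^2m^2/s,\qquad|\hat\mu(g')-\mu(g')|\le\rho m .$$

*The gains are accurate.* Let $\mu(g)\ge2m$, so that $Q(g)\ge4\sigma^2m^2/s$. Since $|Z_i|,|\hat Z_i|\le1$, the two steps above give

$$|\hat Q(g')/\bar v-Q(g')|\le\rho^2Q(g).$$

The unknown factor $\bar v$ cancels in $\hat q_j$, so $|\hat q_j-q_j|\le4\rho^2$. As $a\ge1/2$, this implies $|\hat q_j^a-q_j^a|\le2\rho$. Also $\hat\nu_j/\nu_j\in[1-3\rho,1+3\rho]$. Hence $|\hat\Gamma-\Gamma|\le12e\rho\le\eta/4$, as required.

Finally, put $E=\exp\sqrt{\ln M\ln3d}$. Then $M^\omega\le E$. Since $3d\le M$, we also have $(3d)^{1/\omega}\le E^4$. So $1/\eta\le E^{O(1)}/\varepsilon$, and $kN_1$ has the stated size. ∎

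## 5 Time and Memory

We count arithmetic operations and stored numbers.

WINDOW TREE reads polynomially many examples, at positions that can be drawn in advance. Apart from skipping the others, its time and memory do not grow with the window length. Slowing the drift therefore lengthens the wait but not the computation. The function $H$ is stored as its list of at most $6/\tau^2$ updates.

DRIFT TREE keeps its rules and three numbers for each branch of each open cell: a frequency, the current difference, and a sum of squares. This is $O(n)$ counters per cell, as in VFDT. An example is routed to its cell, updates $O(n)$ counters, and is discarded.

Neither guarantee assumes anything about the stream before the run begins. Suppose runs are started back to back, each cut off at its budget. If the tree or the attribute distribution is replaced, the next complete run on which the hypotheses hold has the same guarantee.

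Unlike the methods of [4], ours are not parameter-free. They need bounds on the quantities in their theorems, and a window or block length for which the hypotheses hold.

## 6 Related Work

Stream tree learners are mostly analyzed through their split decisions, or by comparison with another greedy learner. This holds for VFDT [11], for the adaptive trees of [4], which improve on CVFDT [17], for fully dynamic trees [6], and for recent anytime-valid split tests [2]. These results do not bound the distance to the Bayes error for an arbitrary target tree. The statistical theory of drift [16, 14, 23] does give such bounds, by minimizing the error over a suitable window. For trees, that minimization is not known to be efficient.

Polynomial-time tree learning is known with extra help. Membership queries suffice under any distribution, if the output need not be a tree [8]. From passive data, the results known to us restrict the attributes. They cover:

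- smoothed product distributions [20];
- random walks on the cube [9];
- random trees under the uniform distribution [19];
- juntas under smoothed or multiple product distributions [7, 3].

The closest in spirit is [20], where a small perturbation also defeats the worst case. We perturb the leaf probabilities instead, repeatedly, and leave the attribute distribution arbitrary. Our assumptions and theirs are incomparable.

The eigenvalue condition of Theorem 3.1 is called persistent excitation in system identification, and task diversity in multi-task learning [25]. There it is mainly used to save examples. Collins et al. [10] obtain a computational benefit from many tasks, for networks with inputs built from the uniform distribution on the cube. Predicting the time block of an example, as FIT does, comes from time-contrastive learning [18].

The loop of FIT is the boosting algorithm for multicalibration [15], in the degree-two, multi-class form of Gopalan, Kim, Singhal and Zhao [13]. They observed that degree two controls second moments. The step we add is that it determines every conjunction in the span of the class probabilities.

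In Section 4, the estimate $\hat Q$ is the second-moment sketch of Alon, Matias and Szegedy [1], with the random signs supplied by the stream. Analyzing greedy splits through a concave potential is due to Kearns and Mansour [21]. Removing pure cells and repeating follows Rivest [24]. The proof of Theorem 3.3 uses the orthogonality argument of [5].

## 7 Conclusions and Future Work

We have shown that decision trees are learnable in polynomial time, under any fixed attribute distribution, when their leaves drift separately in either of two precise senses. The past concepts, which adaptive methods work to forget, contain the structure of the tree in a form that is easy to extract.

Some condition on the drift is needed for learners based on counters, because a stationary stream is a special case [5]. We do not know how much random drift is needed. Theorem 4.1 gives $s^{o(1)}\log n$ changes for shallow trees, and we have no lower bound that excludes a single one. It also remains to lower the polynomials, and to test drift gain as a split criterion in practical stream learners.
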